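# Tractable Discriminative Learning against Tree Augmented Naive Bayes Models: The Price of Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian model averaging over Tree Augmented Naive Bayes (TAN) models has a closed form when models are weighted by their joint likelihood. Classifiers, however, are judged by their conditional log-loss (LogScore), and the two criteria diverge when the independence assumptions fail. We ask how many observations are needed to come within $\varepsilon$, in expectation, of the LogScore of an unknown TAN at Kullback-Leibler divergence $\kappa$ from the data distribution. We assume $n$ attributes, bounded numbers of values and classes, and table entries at least inverse polynomial in $n/\varepsilon$, and we omit logarithmic factors.

Averaging by conditional likelihood, an exponential-time procedure, needs at most $n/\varepsilon$ observations for every $\kappa$. We give a polynomial-time learner that needs
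$$\frac n\varepsilon\,\min\Big\{n,\;1+\frac\kappa\varepsilon\Big\}$$
observations. It does not know $\kappa$, and its output need not be a TAN. For small $\varepsilon$ and $\kappa$ above a constant multiple of $\varepsilon$, we prove a matching lower bound for statistical query algorithms, and a corresponding bound for low-degree tests. For $\kappa\ge1$, the upper bound $n\kappa/\varepsilon^2$ extends to augmented Naive Bayes networks with any fixed number of parents and unknown ordering.

## 1. Introduction

Cerquides and López de Mántaras (2003), building on Meila and Jaakkola (2000), showed that the Bayesian average of all TAN models is a determinant. They evaluated the resulting classifier, TBMATAN, by its accuracy and its LogScore. The closed form depends on weighting each model by how well it explains the attributes together with the class. The evaluation depends only on how well the class is predicted.

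When some TAN is correct, this difference is harmless. Otherwise, the model that explains the attributes best may not predict the class best. Weighting by conditional likelihood removes the mismatch, but the weights no longer factor over edges. Friedman, Geiger and Goldszmidt (1997) already pointed out this difficulty when they introduced TAN.

We study what it costs to recover the guarantee of the conditional average in polynomial time. Our learner pays a factor of about $\min\{n,1+\kappa/\varepsilon\}$ in sample size, and statistical query algorithms cannot pay less. Within that model of computation, the fit of a TAN to the attributes determines how hard it is to learn its class probabilities. This holds even when those class probabilities are exactly right.

Section 2 fixes notation and reviews earlier work. Section 3 develops the learner and ends with the main upper bound, Theorem 7. Section 4 gives the lower bound, Theorem 8. Section 5 compares the two, and Section 6 lists what remains open. Proofs are in the appendices.

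## 2. Tree Augmented Naive Bayes

### 2.1 Formalization and Notation

The domain consists of attributes $A_1,\dots,A_n$ and a class $C$, each with at most $r$ values. An observation is a pair $(x,y)$, where $y$ is the class. Observations are drawn independently from an arbitrary distribution $P$. We take $n,N\ge2$, and logarithms are natural.

A *$k$-dependence network* is a distribution
$$Q(x,c)=Q(c)\prod_{v=1}^nQ(x_v\mid x_{\Pi_v},c),$$
where the parent sets $\Pi_v$ have size at most $k$ and form an acyclic graph. TAN is the case $k=1$. A *tree multinet* is like a TAN, except that the tree may depend on the class. A network is *$b$-positive*, for $b\ge1$, if all its table entries, including $Q(c)$, are at least $e^{-b}$.

For a classifier $h$ and a network $Q$ we write
$$\mathrm{LS}(h)=\mathbb E_P[-\log h(y\mid x)],\qquad \kappa(Q)=\mathrm{KL}(P\,\|\,Q).$$
The LogScore $\mathrm{LS}(Q)$ is that of the classifier $Q(c\mid x)$.

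We treat $r$ and $k$ as constants. The notation $\tilde O$ hides factors polynomial in $b$ and in $\log(nN)$, or in $\log(n/\varepsilon)$ for sample sizes. The usual Dirichlet smoothing produces tables with $b=O(\log N)$.

### 2.2 Learning by Joint Likelihood

**Theorem 1 (Chow & Liu, 1968; Friedman et al., 1997).** *A maximum likelihood TAN, and a maximum likelihood tree multinet, can be computed from $N$ observations in time $O(Nn^2)$.*

Finite-sample guarantees for the joint fit of trees and mixtures of trees are given by Bhattacharyya et al. (2021, 2024). By the chain rule, any fitted distribution $\hat Q$ satisfies $\mathrm{LS}(\hat Q)\le\mathrm{LS}(Q)+\kappa(\hat Q)$ for every $Q$. A guarantee on the joint fit therefore controls the LogScore only up to the misspecification.

### 2.3 Learning by Conditional Likelihood

Greiner and Zhou (2002) study discriminative parameters for a fixed structure. Grossman and Domingos (2004), Pernkopf and Bilmes (2005), and Jing, Pavlović and Rehg (2005) search over structures greedily or by boosting. They do not guarantee the LogScore of the best structure.

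A guarantee can be obtained by forgetting the tree and using all pairs of attributes as features.

**Theorem 2 (Foster et al., 2018, Section 2).** *Consider softmax regression with a fixed number of classes, $M$ features, and feature and weight vectors of norm at most $R$. There is an online predictor, running in time polynomial in $M$, $N$ and $R$, whose cumulative log-loss over $N$ rounds exceeds that of the best weights by $O(M\log(RN+e))$.*

This matches any $b$-positive TAN or tree multinet with $\tilde O(n^2/\varepsilon)$ observations. The standard analysis of $\ell_1$ methods (Kivinen & Warmuth, 1997) gives $\tilde O(n^2/\varepsilon^2)$, because the weights of a TAN can have $\ell_1$ norm of order $n$. We know of no earlier polynomial-time guarantee that is subquadratic in $n$ when $\kappa$ is much larger than $\varepsilon$.

## 3. Development of the Corrected Classifier

We first record what exact averaging achieves. We then introduce a procedure that adds local corrections to a base classifier, and bound its cost by a divergence.

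### 3.1 Averaging by Conditional Likelihood

**Proposition 3.** *Given $b$ and $N$, a Bayesian average by conditional likelihood yields a classifier $h$ with $\mathbb E\,\mathrm{LS}(h)\le\mathrm{LS}(Q)+\tilde O(n/N)$ for every $P$ and every $b$-positive TAN or tree multinet $Q$.*

This is the standard mixture bound, proved in Appendix A.3. The average has exponentially many terms, and the matrix tree theorem does not apply to it.

### 3.2 Learning Local Corrections

A *cell of order $d$* is the indicator $\phi(x)$ of an assignment to at most $d$ attributes. The constant function is a cell. An *atom* is a function
$$g(x,c)=\lambda\,\phi(x)\,\mathbf 1[c\in E],$$
where $E$ is a set of classes and $\lambda\in\{2^{-1},\dots,2^{-\lceil\log_2N\rceil}\}$. For fixed $d$, the set $\mathcal A$ of atoms has size $O(n^d\log N)$.

```
procedure Correct(base score s0, order d, observations (x1,y1),...,(xN,yN))
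  foreach atom g:  W[g] = 1 / (number of atoms)
  for t = 1..N
    s_t(x,c) = s0(x,c) + sum_g W[g] * g(x,c)
    p_t(c|x) = exp(s_t(x,c)) / sum_c' exp(s_t(x,c'))
    foreach atom g
      z = g(xt,yt) - sum_c p_t(c|xt) * g(xt,c)
      W[g] = W[g] * (1 + z)
  return p_t for a uniformly random t
```
*Algorithm 1: The correction procedure.*

The update is a known one. It combines Winnow (Littlestone, 1988) with Prod (Cesa-Bianchi, Mansour, & Stoltz, 2007). Using all step sizes at once follows Koolen and van Erven (2015) and Orabona and Pál (2016). We need its guarantee in the following form.

**Lemma 4.** *Let $s(x,c)=s_0(x,c)+\sum_{j=1}^J\phi_j(x)w_j(c)$, where the $\phi_j$ are cells of order $d$, possibly repeated, and $|w_j(c)|\le B$ with $B\ge1$. For $0<\eta\le1/(4B)$ put*
$$\ell_\eta(x,y)=\log\sum_c\exp\Big(s(x,c)-s(x,y)+\eta\sum_j\phi_j(x)\big(w_j(c)-w_j(y)\big)^2\Big).\tag{1}$$
*Then on every sequence of observations,*
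$$\sum_{t=1}^N-\log p_t(y_t\mid x_t)\le\sum_{t=1}^N\ell_\eta(x_t,y_t)+O\Big(\frac J\eta\log\frac{nNJ}\eta\Big).$$

See Appendix B.1. The squares in (1) are costly when many large local scores cancel each other. The next two sections show that a network can exhibit such cancellation only to the extent that it misfits the data.

### 3.3 Correcting without a Generative Fit

Averaging the tables of two classes, attribute by attribute, gives another normalized distribution. It assigns much more probability than $Q$ to observations on which the local scores cancel. Its expected logarithmic advantage over $Q$ is limited by $\kappa(Q)$, which gives the following result.

**Theorem 5.** *Run Correct with $s_0=0$ and $d=k+1$. For every $P$ and every $b$-positive $k$-dependence network $Q$, the output $h$ satisfies*
$$\mathbb E\,\mathrm{LS}(h)\le\mathrm{LS}(Q)+\tilde O\Big(\sqrt{\frac{n(1+\kappa(Q))}N}+\frac nN\Big).$$
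*The procedure makes one pass and takes $O(Nn^{k+1}\log N)$ operations.*

See Appendix B.2. No ordering of the attributes is supplied or searched for.

### 3.4 Correcting a Generative Fit

The term $1+\kappa(Q)$ is too large when the model is nearly right. To remove the 1, we start from a generative fit. Combining generative and discriminative training is an established practice (Raina et al., 2003). What we need is a bound on the size of the required correction.

Let $\hat Q$ be the maximum likelihood tree multinet on $N$ observations. Mix each of its tables with the uniform table, giving the uniform table weight $1/(nN)$.

**Lemma 6.** *Let $Q$ be a $b$-positive TAN or tree multinet, and let $P$ be arbitrary.*

*(a) $\mathbb E\,\kappa(\hat Q)\le3\kappa(Q)+\tilde O(n/N)$.*

*(b) Run Correct with $s_0=\log\hat Q$ and $d=6$ on $N$ new observations. For every $\alpha\in[1/(2bN),1]$, conditionally on $\hat Q$,*
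$$\mathbb E\,\mathrm{LS}(h)\le\mathrm{LS}(Q)+\alpha\big(\kappa(Q)+\kappa(\hat Q)\big)+\tilde O\Big(\frac n{\alpha N}\Big).$$

The trees of $Q$ and $\hat Q$ may have no edge in common. We compare them through the common factorization of Daskalakis and Pan (2017), which explains the order 6. See Appendix B.3.

### 3.5 Putting it all Together

The learner computes $\hat Q$ from the first half of the data. On the second half it runs Correct as in Lemma 6. Alongside, it runs the predictor of Theorem 2 on all cells of order 2. It combines the two by Bayesian averaging with equal prior weights, and returns the combined predictor from a uniformly random round.

**Theorem 7.** *Given $b$ and $2N$ observations, this learner runs in time polynomial in $n$, $N$ and $b$. For every $P$ and every $b$-positive TAN or tree multinet $Q$, writing $\kappa=\kappa(Q)$,*
$$\mathbb E\,\mathrm{LS}(h)\le\mathrm{LS}(Q)+\tilde O\Big(\min\Big\{\sqrt{\frac{n\kappa}N}+\frac nN,\ \frac{n^2}N\Big\}\Big).\tag{2}$$
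*In particular, the expected excess is at most $\varepsilon\in(0,1)$ with*
$$N=\tilde O\Big(\frac n\varepsilon\min\Big\{n,\,1+\frac\kappa\varepsilon\Big\}\Big).\tag{3}$$

*Proof.* By Lemma 6, the expected excess of Correct is at most $4\alpha\kappa+\tilde O(n/(\alpha N))$. Take $\alpha=\min\{1,\sqrt{n/(N\kappa)}\}$. This is admissible because $\kappa\le(n+1)b$, and it gives the first term of (2).

The function $\log Q$ is linear in the $O(n^2)$ cells of order 2, with weights of norm polynomial in $n$ and $b$. Theorem 2 therefore gives the second term. Averaging two predictors adds at most $\log2$ to the smaller cumulative loss. ∎

## 4. Limits of Tractable Learning

We show that (3) cannot be improved in two standard restricted models of computation.

A *statistical query* algorithm (Kearns, 1998) has access to expectations rather than to observations. We use the oracle $\mathrm{VSTAT}(N)$ of Feldman et al. (2017), which has the accuracy of a sample of size $N$. Given a function $\psi(x,y)\in[0,1]$ with mean $p$, it returns any value within
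$$\max\big\{1/N,\ \sqrt{p(1-p)/N}\big\}$$
of $p$. The algorithm may output any classifier.

A statistic has *degree $T$* if it is a sum of arbitrary functions of at most $T$ observations each (Brennan et al., 2021).

**Theorem 8.** *There are absolute constants $\gamma,\Lambda>0$ with the following property. Let $0<\varepsilon\le\gamma$, $\kappa\ge\Lambda\varepsilon$ and $4\le T\le\gamma n$, and put*
$$N_0=\gamma\,\frac n\varepsilon\,\min\Big\{\frac nT,\ \frac\kappa\varepsilon\Big\}.$$
*There is a finite family of pairs $(P_\pi,Q_\pi)$, on two classes and $n$ attributes with at most three values, such that:*

- *$Q_\pi$ is a $b$-positive TAN with $b=O(\log(n/\varepsilon))$;*
- *$\mathrm{KL}(P_\pi\|Q_\pi)\le\kappa$;*
- *$Q_\pi(c\mid x)=P_\pi(c\mid x)$ on the support of $P_\pi$, and $\mathrm{LS}(Q_\pi)\le\log2-2\varepsilon$.*

*Moreover:*

*(a) Suppose $T\ge\Lambda\log n$ and $N\le N_0/T$. Every algorithm making at most $2^{T/8}$ queries to $\mathrm{VSTAT}(N)$ has $\mathbb E\,\mathrm{LS}(h)>\mathrm{LS}(Q_\pi)+\varepsilon$ for some $\pi$ and some valid oracle.*

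*(b) There is a distribution $P_0$, with a uniform class independent of the attributes, for which the following holds. If $N\le N_0$ and $\pi$ is uniform, every statistic $G$ of degree $T$ satisfies*
$$\big|\mathbb E_\pi\mathbb E_{P_\pi^N}G-\mathbb E_{P_0^N}G\big|\le\tfrac1{10}\sqrt{\mathrm{Var}_{P_0^N}G}.$$

With $T=\log^2n$, part (a) rules out polynomially many queries until $N$ is within logarithmic factors of (3). Part (b) says that below this size, low-degree statistics do not even detect that the class depends on the attributes.

The construction, given in Appendix B.4, discards those observations of a TAN on which its edge scores fail to cancel. Hiding a sparse predictor in a direction of small variance is an idea of Buhai, Ding and Tiegel (2024) and Kelner et al. (2024), who use it for Gaussian regression. Here the features must be products of only $n$ attributes, and the cancellation must fit within a prescribed divergence.

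## 5. Interpretation of the Results

Table 1 collects the sample sizes under the assumptions of Theorems 7 and 8.

| Misspecification | Conditional average | Theorem 2 | Theorem 7 | Statistical query lower bound |
|---|---|---|---|---|
| $\kappa\le\Lambda\varepsilon$ | $n/\varepsilon$ | $n^2/\varepsilon$ | $n/\varepsilon$ | not treated |
| $\Lambda\varepsilon\le\kappa\le n\varepsilon$ | $n/\varepsilon$ | $n^2/\varepsilon$ | $n\kappa/\varepsilon^2$ | $n\kappa/\varepsilon^2$ |
| $\kappa\ge n\varepsilon$ | $n/\varepsilon$ | $n^2/\varepsilon$ | $n^2/\varepsilon$ | $n^2/\varepsilon$ |

*Table 1: Observations needed for excess LogScore $\varepsilon$, omitting factors hidden by $\tilde O$.*

The relevant quantity is the ratio $\kappa/\varepsilon$. When it is bounded, a polynomial-time learner attains the guarantee of the conditional average. When it reaches $n$, knowing that the target is a tree no longer helps a statistical query algorithm. This can happen with $\kappa$ arbitrarily small, provided $\varepsilon$ is smaller still.

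Selection bias gives a concrete reading of $\kappa$. Suppose observations come from a $b$-positive TAN $Q$ and are kept with a probability that depends arbitrarily on their attributes. If a fraction $\rho$ is kept, then $Q$ remains the optimal classifier and $\kappa(Q)\le\log(1/\rho)$. Theorem 7 then needs $\tilde O(n/\varepsilon+n\log(1/\rho)/\varepsilon^2)$ retained observations, with no model of the selection rule.

## 6. Conclusions and Future Work

We have given a polynomial-time learner that matches the LogScore of any $b$-positive TAN, with a sample size governed by the misspecification of that TAN. For $\kappa\ge\Lambda\varepsilon$, its dependence on $n$, $\kappa$ and $\varepsilon$ agrees, up to logarithmic factors, with a statistical query lower bound.

Three questions remain.

1. Theorem 8 does not cover all polynomial-time algorithms. A reduction from a standard hardness assumption would be stronger.
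2. For $k\ge2$ and $\kappa<1$, we do not know whether $1+\kappa$ can be replaced by $\kappa$ in Theorem 5.
3. For TAN, Theorem 5 costs about as much per observation as collecting pair counts, but Theorem 7 uses cells of order 6. Lowering that order would be needed in practice. We have not run experiments.

## Appendix A. Preliminaries

### A.1 A Common Factorization for Two Trees

**Theorem (Daskalakis & Pan, 2017, "Two Trees" corollary).** *Let $Q$ and $Q'$ be tree-structured distributions on the same variables, possibly with different trees. There is an ordering of the variables, and for each $v$ a set $\Pi_v$ of at most five predecessors, such that $Q(x)=\prod_vQ(x_v\mid x_{\Pi_v})$ and $Q'(x)=\prod_vQ'(x_v\mid x_{\Pi_v})$.*

### A.2 Two Inequalities

For $u\ge0$ we have $\tanh u\ge u/(1+u)$. Integrating gives $\log\cosh u\ge u^2/(2+2u)$. Hence
$$t^2\le12B\log\cosh(t/2)\qquad\text{for }|t|\le B,\ B\ge1.\tag{4}$$

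If $Q$ is a positive distribution and $G$ is a positive function on the same finite set, Jensen's inequality applied to $\mathbb E_P\log(G/P)$ gives
$$\mathbb E_P\log\frac GQ\le\mathrm{KL}(P\|Q)+\log\sum G.\tag{5}$$

### A.3 Proof of Proposition 3

Round the logarithms of all table entries to multiples of $1/(nN)$, and renormalize. This maps the $b$-positive multinets to a set $\mathcal M$ with $\log|\mathcal M|=O(n\log(bnN))$. It changes each value $\log Q(c\mid x)$ by $O(1/N)$.

Use the uniform prior on $\mathcal M$. The successive predictive probabilities multiply to
$$|\mathcal M|^{-1}\sum_{Q'\in\mathcal M}\prod_tQ'(y_t\mid x_t).$$
Their cumulative loss therefore exceeds that of $Q$ by at most $\log|\mathcal M|+O(1)$.

Return the predictor from a uniformly random round. Each predictor is independent of the observation on which it is scored. The expected LogScore of the output thus equals the expected cumulative loss divided by $N$. ∎

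The same final step applies to every online bound below.

## Appendix B. Detailed Development

### B.1 Proof of Lemma 4

#### B.1.1 The weights

Let $W_{t,g}$ and $z_{t,g}$ be the quantities in round $t$. Since $|z_{t,g}|\le1/2$, the weights stay positive and $\log(1+z)\ge z-z^2$ applies. For every $\mu>0$,
$$W_{N+1,g}\ge\mu\log\frac{W_{N+1,g}}\mu\ge\mu\sum_t(z_{t,g}-z_{t,g}^2)-\mu\log(\mu|\mathcal A|).$$
Also $\sum_tW_{t,g}z_{t,g}=W_{N+1,g}-1/|\mathcal A|$. For any masses $\mu_g\ge0$, summing over atoms gives
$$\sum_t\sum_g\big[\mu_g(z_{t,g}-z_{t,g}^2)-W_{t,g}z_{t,g}\big]\le1+\sum_g\mu_g\log(\mu_g|\mathcal A|).\tag{6}$$

Fix a round and suppress $x_t$. Write $y=y_t$, let $\ell(s)=\log\sum_ce^{s(c)-s(y)}$, and define
$$s^*(c)=s_0(c)+\sum_g\mu_g\big[g(c)+(g(c)-g(y))^2\big].$$
We have $z_{t,g}=\sum_cp_t(c)(g(y)-g(c))$, so $z_{t,g}^2\le\sum_cp_t(c)(g(y)-g(c))^2$. The contribution of this round to the left side of (6) is therefore at least
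$$\sum_cp_t(c)\big[(s_t(c)-s_t(y))-(s^*(c)-s^*(y))\big]=\langle\nabla\ell(s_t),s_t-s^*\rangle.$$
By convexity, this is at least $\ell(s_t)-\ell(s^*)$.

#### B.1.2 Choosing the masses

Sort the values of $w_j$. Up to a constant, which does not affect the loss,
$$w_j=\sum_l\Delta_l\mathbf 1_{E_l},$$
with fewer than $r$ nested sets $E_l$ and gaps $\Delta_l\in[0,2B]$. Because the sets are nested,
$$\sum_l\Delta_l^2\big(\mathbf 1_{E_l}(c)-\mathbf 1_{E_l}(y)\big)^2\le(w_j(c)-w_j(y))^2.$$

For each gap $\Delta$, choose the largest available step $\lambda\le\eta\Delta$. If there is none, choose the smallest step. Add mass $\mu=\Delta/\lambda$ to the atom $\lambda\phi_j\mathbf 1_{E_l}$. Since $\eta\Delta\le1/2$, in both cases
$$\mu\le2/\eta,\qquad\mu\lambda^2\le\eta\Delta^2+1/(\eta N).$$
It follows that $\ell(s^*)\le\ell_\eta(x_t,y_t)+rJ/(\eta N)$, and that the total mass is at most $2rJ/\eta$. Substituting in (6) proves the lemma. ∎

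### B.2 Proof of Theorem 5

Write $Q(x,c)=\prod_{v=0}^nQ_v(x,c)$, where $Q_0$ is the class table. Apply Lemma 4 to $s=\log Q$, with one cell for each assignment of each family and the constant cell for $Q_0$. Then $J=O(n)$ and $B=b$. Take $\eta=\alpha/(12b)$ with $0<\alpha\le1$.

For an observation $(x,y)$ and a class $c$, define
$$d_{v,c}=\log\frac{Q_v(x,y)}{Q_v(x,c)},\qquad D_c=\sum_vd_{v,c},\qquad R_c=\prod_v\frac{1+e^{-d_{v,c}}}2.$$
Then $\sum_v\log\cosh(d_{v,c}/2)=D_c/2+\log R_c$. Since $|d_{v,c}|\le b$, inequality (4) gives
$$\ell_\eta\le\log\sum_ce^{-(1-\alpha/2)D_c}R_c^\alpha.$$
Bound each $R_c$ by $\sum_{c'}R_{c'}$ and apply Hölder's inequality:
$$\ell_\eta\le\Big(1-\frac\alpha2\Big)\log\sum_ce^{-D_c}+\frac\alpha2\log r+\alpha\log\sum_cR_c.$$
The first logarithm equals $-\log Q(y\mid x)$, which is nonnegative. For the last term, observe that
$$Q(x,y)R_c=\frac{Q(y)+Q(c)}2\prod_{v=1}^n\frac{Q_v(x,y)+Q_v(x,c)}2.$$
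The factors in the product are conditional probability tables on one acyclic graph, so the product sums to one over $x$. Hence $\sum_{x,y,c}Q(x,y)R_c\le r$. By (5),
$$\mathbb E_P\,\ell_\eta\le\mathrm{LS}(Q)+\alpha\big(\kappa(Q)+2\log r\big).$$

Choose $\alpha=\min\{1,\sqrt{n/(N(1+\kappa(Q)))}\}$. As $\kappa(Q)\le(n+1)b$, we have $\log(1/\alpha)=O(\log(bN))$. Lemma 4 adds $\tilde O(n/(\alpha N))$, which proves the theorem. ∎

### B.3 Proof of Lemma 6

Write $\kappa=\kappa(Q)$ and $\hat\kappa=\kappa(\hat Q)$.

#### B.3.1 The midpoint network

Apply A.1 within each class. This gives common factorizations $Q=\prod_{v=0}^nQ_v$ and $\hat Q=\prod_{v=0}^n\hat Q_v$. Factor 0 is the class table, and for a given class each other factor involves at most six attributes.

Both networks are $b'$-positive for $b'=\max\{b,\log(rnN)\}$. Sampling in topological order shows that, given the class, any assignment to at most six attributes has probability at least $e^{-6b'}$. The new factors are therefore at least $e^{-6b'}$. So $d_v=\log(Q_v/\hat Q_v)$ satisfies $|d_v|\le B:=6b'$.

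The function $\bar Q=\prod_v(Q_v+\hat Q_v)/2$ is a probability distribution. Define
$$H=\sum_v\log\cosh(d_v/2)=\log\bar Q-\tfrac12\log Q-\tfrac12\log\hat Q.$$
By (4) and (5),
$$\sum_vd_v^2\le12BH,\qquad\mathbb E_PH\le\frac{\kappa+\hat\kappa}2.\tag{7}$$

Finally, split each $d_v$ according to the class and the assignment of its attributes:
$$\log(Q/\hat Q)=\sum_{j=1}^J\delta_j\mathbf 1_{G_j}.\tag{8}$$
Here $J=O(n)$, and each event $G_j$ fixes the class and at most six attributes. We have $|\delta_j|\le B$ and $\sum_j\delta_j^2\mathbf 1_{G_j}=\sum_vd_v^2$.

#### B.3.2 Part (a)

Let $P_N$ be the empirical distribution. There are $O(n^6)$ events $G$ of the above form. By Bernstein's inequality, with probability at least $1-1/N$ all of them satisfy
$$|P(G)-P_N(G)|\le\sqrt{2P(G)L/N}+L/N,\qquad L=O(\log(nN)).$$
When this holds, the inequality between arithmetic and geometric means gives
$$|\delta_j|\,|P(G_j)-P_N(G_j)|\le\frac{P(G_j)\delta_j^2}{12B}+\frac{7BL}N.$$
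Summing over $j$ and using (7),
$$(\mathbb E_P-\mathbb E_{P_N})\log(Q/\hat Q)\le\frac{\kappa+\hat\kappa}2+\frac{7JBL}N.$$

Now $\mathbb E_P\log(Q/\hat Q)=\hat\kappa-\kappa$. Smoothing lowers the log-likelihood of an observation by at most $-(n+1)\log(1-1/(nN))\le4/N$. Maximality of the unsmoothed fit thus gives $\mathbb E_{P_N}\log(Q/\hat Q)\le4/N$. Rearranging,
$$\hat\kappa\le3\kappa+\tilde O(n/N).$$
We always have $\hat\kappa\le(n+1)\log(rnN)$, so the exceptional event contributes $\tilde O(n/N)$ to the expectation.

#### B.3.3 Part (b)

Apply Lemma 4 with $\eta=\alpha/(12B)$, taking $1-\alpha/2$ times (8) as the correction. Then
$$s=(1-\alpha/2)\log Q+(\alpha/2)\log\hat Q.$$
Each term of (8) is supported on one class. By (7), the penalty in (1) is at most $\alpha H(x,c)+\alpha H(x,y)$. The definition of $H$ gives
$$s+\alpha H=(1-\alpha)\log Q+\alpha\log\bar Q,\qquad -s+\alpha H=-\log Q+\alpha\log(\bar Q/\hat Q).$$
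By Hölder's inequality, $\sum_cQ(x,c)^{1-\alpha}\bar Q(x,c)^\alpha\le Q(x)^{1-\alpha}\bar Q(x)^\alpha$. Therefore
$$\ell_\eta(x,y)\le-\log Q(y\mid x)+\alpha\log\frac{\bar Q(x,y)}{\hat Q(x,y)}+\alpha\log\frac{\bar Q(x)}{Q(x)}.$$

By (5), the second logarithm has mean at most $\hat\kappa$. The third has mean at most the divergence between the attribute marginals of $P$ and $Q$, which is at most $\kappa$. Lemma 4 completes the proof. ∎

### B.4 Proof of Theorem 8

All implicit constants here are absolute. We choose $\Lambda$ large and $\gamma$ small at the end. Since $n\ge4/\gamma$, we may assume that $n$ is large.

#### B.4.1 The construction

Let $m$ be the largest even integer with $9m+1\le n$. Let $q\le1/2$, and let $a$ be an even integer with $2\le a\le\sqrt m$. Put
$$K=m/a^2,\qquad\theta=1/(2a),\qquad\tau=\operatorname{artanh}\theta\in[\theta,2\theta],\qquad\delta=q/(8m).$$

The class is $y\in\{\pm1\}$. The attributes are a switch $F\in\{0,1\}$, variables $z_1,\dots,z_{8m}\in\{0,\pm1\}$, and leaves $u_1,\dots,u_m\in\{\pm1\}$. Any remaining attributes are independent fair bits.

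For a map $\pi:[m]\to[8m]$, define the TAN $Q_\pi$ as follows.

- The class is uniform. Independently, $F=1$ with probability $q$.
- Each $z_j$ has parent $F$. It is zero with probability $1-\delta$ if $F=0$, and with probability $\delta$ if $F=1$. Otherwise it is a uniform sign.
- Each $u_i$ has parent $z_{\pi(i)}$, with table $(1+\theta yu_iz_{\pi(i)})/2$.

Under $P_0$, the switch has the same law. All $z_j$ are zero if $F=0$, and they are uniform signs if $F=1$. The class and the leaves are uniform. All signs are independent.

Let $S=\sum_iu_iz_{\pi(i)}$. We define $P_\pi$ by its density with respect to $P_0$:
$$L_\pi=\begin{cases}1&\text{if }F=0,\\ f(yS)&\text{if }F=1,\end{cases}\qquad f(s)\propto e^{\tau s}\,\mathbf 1[|s|\le a].$$
The function $f$ is normalized to have mean one on a sum of $m$ uniform signs.

Such a sum takes each even value in $[-\sqrt m,\sqrt m]$ with probability $\Theta(m^{-1/2})$. The window $|s|\le a$ therefore has probability $\Theta(K^{-1/2})$, and $\max f=O(\sqrt K)$.

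#### B.4.2 Divergence and LogScore

When all $z_j$ are signs,
$$\prod_i(1+\theta yu_iz_{\pi(i)})=(1-\theta^2)^{m/2}e^{\tau yS}.$$
So $P_\pi$ and $Q_\pi$ have the same class log-odds on the support of $P_\pi$: they are $2\tau S$ if $F=1$, and zero if $F=0$. The same identity gives
$$\mathrm{KL}(P_\pi\|Q_\pi)\le8m\log\frac1{1-\delta}+q\Big(m\theta^2+\tfrac12\log K+O(1)\Big)\le\Lambda_1qK$$
for a constant $\Lambda_1$.

Given $F=1$, the even values of $S$ in $[-a,a]$ have comparable probabilities under $P_\pi$. At least half of them satisfy $|S|\ge a/2$, and there the log-odds have magnitude at least $1/2$. Hence $\mathrm{LS}(Q_\pi)\le\log2-\gamma_0q$ for a constant $\gamma_0>0$.

Set
$$q=2\varepsilon/\gamma_0,\qquad K_0=\min\{\kappa/(\Lambda_1q),\ m/T\}.$$
The hypotheses ensure $q\le1/2$ and $K_0\ge4$. Let $a$ be the least even integer that is at least $\sqrt{m/K_0}$. Since $m/K_0\ge T\ge4$, we obtain $K\in[K_0/4,K_0]$. In particular $2\le a\le\sqrt m$. Every table entry of $Q_\pi$ is at least $\delta/2$, so the three listed properties hold.

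#### B.4.3 Correlation between two instances

Define $\chi(\pi,\pi')=\mathbb E_{P_0}[(L_\pi-1)(L_{\pi'}-1)]$. Given $F=1$, the variables $\sigma_i=yu_iz_{\pi(i)}$ are independent uniform signs under $P_0$. Expand
$$f\Big(\sum_i\sigma_i\Big)=\sum_{I\subseteq[m]}\hat f_{|I|}\prod_{i\in I}\sigma_i,\qquad V_j=\binom mj\hat f_j^{\,2}.$$
On the support of $f$ we have $(\sum_i\sigma_i)^2\le a^2\le m$. By symmetry, $|\hat f_1|\le a/m$ and $|\hat f_2|\le1/(m-1)$. Together with Parseval's identity, this gives
$$V_1\le1/K,\qquad V_2\le1,\qquad\sum_jV_j\le\max f=O(\sqrt K).$$

Call $I\subseteq[m]$ *even* if every index occurs an even number of times in the list $(\pi(i),\pi'(i))_{i\in I}$. Averaging first over the leaves and then over the $z_j$ gives
$$\chi=q\sum_{I\ne\emptyset\text{ even}}\hat f_{|I|}^{\,2}.$$
In particular, $0\le\chi\le O(q\sqrt K)$.

Let $R$ be the size of the union of all even sets. Using $\binom Rj\le\binom mj(R/m)^j$ and $1\le K\le m/T$,
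$$\chi\le q\Big(\frac R{mK}+\frac{R^2}{m^2}+O(\sqrt K)\frac{R^3}{m^3}\Big)\le\Lambda_2\frac{qR}{mK}\Big(1+\frac RT\Big)^2\tag{9}$$
for a constant $\Lambda_2\ge1$.

Now let $\pi,\pi'$ be independent and uniform. A fixed set of size $j$ is even only if its $2j$ indices can be paired into equal values. This has probability at most $(2j-1)!!/(8m)^j\le j!/(4m)^j$. Consequently
$$\mathbb E\sum_{I\text{ even}}2^{|I|}\le\sum_{j\ge0}\frac{m^j}{j!}\,2^j\,\frac{j!}{(4m)^j}=2.$$
The even sets form a vector space over $\mathbb F_2$. A uniformly random even set therefore has mean size $R/2$, so some even set is at least that large. Thus
$$\mathbb E\,2^{R/2}\le2.\tag{10}$$

#### B.4.4 Statistical queries

Put $N_*=mK/(16\Lambda_2qT)$. For small $\gamma$ we have $N\le N_*$, so it suffices to construct a valid $\mathrm{VSTAT}(N_*)$ oracle. By (9), $\chi\le1/(4N_*)$ whenever $R\le T$.

Fix a query $\psi$, with means $p_0$ and $p_\pi$ under $P_0$ and $P_\pi$. If $p_0$ is an invalid answer for $P_\pi$, then
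$$\mathrm{Var}_{P_0}\psi\le p_0(1-p_0)\le p_\pi(1-p_\pi)+|p_\pi-p_0|<2N_*(p_\pi-p_0)^2.$$
The variance is positive in that case, because $P_\pi$ has a density with respect to $P_0$.

Let $\mathcal B$ be the set of such $\pi$ with $p_\pi>p_0$, and let $\beta$ be its probability. Apply the Cauchy-Schwarz inequality to $\psi-p_0$ and $\mathbb E_\pi[\mathbf 1_{\mathcal B}(\pi)(L_\pi-1)]$. With (10), this gives
$$\frac{\beta^2}{2N_*}\le\mathbb E\big[\mathbf 1_{\mathcal B}(\pi)\mathbf 1_{\mathcal B}(\pi')\chi\big]\le\frac{\beta^2}{4N_*}+O(q\sqrt K)\,2^{-T/2}.$$
Since $qN_*\le m^2$ and $K\le m$, we obtain $\beta=O(n^22^{-T/4})$. The same bound holds for $p_\pi<p_0$.

Let the oracle answer $p_0$ whenever that is valid, and $p_\pi$ otherwise. Fix the random bits of the algorithm, and let $h$ be its output when every answer is $p_0$. Append the query
$$\psi_h=\mathbf 1[F=1]\,h(y\mid x),$$
whose mean under $P_0$ is $q/2$. Since $T\ge\Lambda\log n$, a union bound shows that all these answers are valid for at least three quarters of the maps $\pi$.

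For such a map, the inequality $\log t\le t-1$ gives
$$\log2-\mathrm{LS}(h)\le\mathbb E_{P_\pi}[2h(y\mid x)-1]=2\big(\mathbb E_{P_\pi}\psi_h-q/2\big)\le2\max\big\{1/N_*,\sqrt{q/N_*}\big\}.$$
Because $T\le\gamma n$, the product $qN_*$ exceeds any prescribed constant once $\gamma$ is small. The right side is then at most $\gamma_0q/4=\varepsilon/2$, so $\mathrm{LS}(h)-\mathrm{LS}(Q_\pi)\ge3\varepsilon/2$.

For all other maps the excess is nonnegative, since $Q_\pi$ has the true class probabilities. Averaging over $\pi$ and the random bits gives an excess of at least $9\varepsilon/8$. This proves (a).

#### B.4.5 Low-degree statistics

We use the expansion of Brennan et al. (2021). For observations $o_1,\dots,o_N$, the density of the mixture with respect to $P_0^N$ is
$$\sum_{I\subseteq[N]}\mathbb E_\pi\prod_{i\in I}\big(L_\pi(o_i)-1\big).$$
These terms are mutually orthogonal, and those with $|I|>T$ are orthogonal to $G$. By the Cauchy-Schwarz inequality, it suffices to show
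$$\sum_{1\le j\le T}\binom Nj\,\mathbb E\chi^j\le\frac1{100}.$$

By (10), $\mathbb ER^l\le(O(l))^l$ for every integer $l\ge1$. For $j\le T$ it follows that
$$\mathbb E\big[R^j(1+R/T)^{2j}\big]\le4^j\big(\mathbb ER^j+T^{-2j}\,\mathbb ER^{3j}\big)\le(O(j))^j.$$
By (9) and $\binom Nj\le(eN/j)^j$, the $j$th term of the sum is at most $\big(O(Nq/(mK))\big)^j$. For $N\le N_0$ this is $(O(\gamma))^j$, which proves (b). ∎

## References

Bhattacharyya, A., Gayen, S., John, P. G., Sen, S., & Vinodchandran, N. V. (2024). Distribution learning meets graph structure sampling. arXiv:2405.07914.

Bhattacharyya, A., Gayen, S., Price, E., & Vinodchandran, N. V. (2021). Near-optimal learning of tree-structured distributions by Chow-Liu. *STOC*.

Brennan, M., Bresler, G., Hopkins, S., Li, J., & Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. *COLT*.

Buhai, R.-D., Ding, J., & Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

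Cerquides, J., & López de Mántaras, R. (2003). Tractable Bayesian learning of tree augmented naive Bayes models. *ICML*.

Cesa-Bianchi, N., Mansour, Y., & Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66.

Chow, C., & Liu, C. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14.

Daskalakis, C., & Pan, Q. (2017). Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. *COLT*. arXiv:1612.03164.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., & Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 64.

Foster, D., Kale, S., Luo, H., Mohri, M., & Sridharan, K. (2018). Logistic regression: The importance of being improper. *COLT*. arXiv:1803.09349.

Friedman, N., Geiger, D., & Goldszmidt, M. (1997). Bayesian network classifiers. *Machine Learning*, 29.

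Greiner, R., & Zhou, W. (2002). Structural extension to logistic regression. *AAAI*.

Grossman, D., & Domingos, P. (2004). Learning Bayesian network classifiers by maximizing conditional likelihood. *ICML*.

Jing, Y., Pavlović, V., & Rehg, J. (2005). Efficient discriminative learning of Bayesian network classifier via boosted augmented naive Bayes. *ICML*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45.

Kelner, J., Koehler, F., Meka, R., & Rohatgi, D. (2024). Lasso with latents. *COLT*.

Kivinen, J., & Warmuth, M. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132.

Koolen, W., & van Erven, T. (2015). Second-order quantile methods for experts and combinatorial games. *COLT*.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*, 2.

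Meila, M., & Jaakkola, T. (2000). Tractable Bayesian learning of tree belief networks. *UAI*.

Orabona, F., & Pál, D. (2016). Coin betting and parameter-free online learning. *NIPS*.

Pernkopf, F., & Bilmes, J. (2005). Discriminative versus generative parameter and structure learning of Bayesian network classifiers. *ICML*.

Raina, R., Shen, Y., Ng, A., & McCallum, A. (2003). Classification with hybrid generative/discriminative models. *NIPS*.
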